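# Free-Lunch Learning Can Be Exponentially Unlikely When Relearning Stops at a Criterion

Claude

*Autonomous unpublished manuscript*

Relearning some forgotten associations can restore others, an effect known as *free-lunch learning* (FLL). Stone and Jupp proved that FLL is more likely than not in a linear network that forgets isotropically and relearns exactly. We show how much of this guarantee remains if relearning need only bring each error within a tolerance. For gaussian forgetting and $n_1$ tested associations, we prove the following. (1) If the criterion is met by the smallest weight change, expected recovery is nonnegative. Yet for every positive tolerance and every $\varepsilon>0$, there are inputs for which relearning, when it takes place, increases the test error with probability above $1-2^{-n_1}-\varepsilon$. (2) This exponential order is the worst possible: the probability that the error does not increase is always at least $8^{-n_1}$. (3) With a larger network and tolerance, a single set of inputs defeats every error-correcting schedule that reaches the criterion. (4) For a delta rule whose error signal is odd, continuous, nondecreasing, and square integrable under the gaussian law, the worst-case probability of a nonnegative initial rate of recovery is exactly $2^{-n_1}$, unless the signal is a polynomial. In that case it is bounded away from zero, uniformly in $n_1$.

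## 1 Introduction

Learners usually stop practicing when their answers are good enough. The theory of spontaneous recovery assumes that they continue until their answers are exact. We show that this difference can decide whether recovery is likely at all.

Motivated by recovery in human participants (Stone, Hunkin, & Hornby, 2001), Stone and Jupp (2007) studied a linear network that stores two sets of associations, $A_1$ and $A_2$. Its weights are perturbed by isotropic noise, and it then relearns $A_2$. Their first theorem says that the error on $A_1$ falls with probability greater than $1/2$. It allows arbitrary independent continuous distributions for the two sets, provided that there are at least as many weights as associations. This generality supports their proposal that FLL is a generic consequence of distributed storage. They also cautioned that their analysis might not extend to some nonlinear networks.

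We keep their network and their measure of error, take the noise to be gaussian, and make only the relearning nonlinear. The constant $1/2$ must then be replaced by a quantity that is exponentially small in the number of tested associations.

### 1.1 The Geometry of Relearning to a Criterion

Place the origin at the weights held before forgetting. An association that must be reproduced exactly confines the weights to a hyperplane. One that must be reproduced to within a tolerance confines them to a slab. The slabs for $A_2$ intersect in a symmetric convex set $K$, and the least change that meets the criterion is projection onto $K$. This projection never moves the weights away from the origin. However, its direction depends on which face of $K$ is nearest, and hence on the noise.

To see why this matters, write the error on $A_1$ as $\sum_i m_iu_i^2$, where the $u_i$ are independent components of the noise. A small correction $-h$ reduces this error by about $2\sum_i m_ih_iu_i$. If $h_i$ depends only on $u_1,\dots,u_{i-1}$, then the $i$th term is a fair bet on the sign of $u_i$, with stake $m_ih_i$.

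A nonlinear learner can be made to raise the stake sharply after each win and to stop at the first loss. It then finishes ahead only if it wins all $n_1$ bets, which has probability $2^{-n_1}$. This is the gambler's doubling strategy with wins and losses interchanged.

There is one obstacle. An association that responds to $u_1$, in order to set the stake on $u_2$, also corrects $u_1$ and so produces some real recovery. But if $m_2\gg m_1$, a very weak response supplies a large stake, and this side effect is negligible. The constructions below make this account precise.

## 2 Methods

The network has $n$ weights and output $w\cdot x$. The sets $A_1$ and $A_2$ contain $n_1\ge1$ and $n_2\ge1$ associations. Their inputs are fixed and jointly linearly independent, so $n\ge n_1+n_2$, and some $w_0$ stores them all exactly. The inputs of $A_1$ are the rows of a matrix $X_1$, and those of $A_2$ are $x_1,\dots,x_{n_2}$.

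Forgetting changes the weights to $w_0+v$, where $v\sim N(0,I_n)$. Relearning changes them to $w_0+v'$. With $M=X_1^TX_1$, the amount of FLL is

$$\delta=E_{pre}-E_{post}=v\cdot Mv-v'\cdot Mv'. \tag{2.1}$$

For a tolerance $\tau>0$, the criterion is $v'\in K$, where

$$K=\{p\in\mathbb R^n:\ |x_j\cdot p|\le\tau\ \text{ for } j=1,\dots,n_2\}.$$

We consider three forms of relearning.

*Minimal relearning* takes $v'=\Pi v$, the point of $K$ nearest to $v$. At $\tau=0$ this would be the rule of Stone and Jupp (2007). It changes the weights precisely when $v\notin K$.

*An error-correcting schedule* starts from $v^{(0)}=v$ and applies

$$v^{(t+1)}=v^{(t)}-\sum_j\eta_{jt}\,\psi_\tau(x_j\cdot v^{(t)})\,x_j,\qquad \psi_\tau(r)=\operatorname{sgn}(r)(|r|-\tau)_+ . \tag{2.2}$$

The rates $\eta_{jt}\in[0,1]$ are arbitrary and may depend on $v$. Thus batch learning, online learning, and practice of the worst-remembered item are all included. A schedule is *successful* if $v^{(t)}$ converges to some $v'\in K$.

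*A trial with error signal $\psi$* takes $v'=v-\eta\sum_j\psi(x_j\cdot v)x_j$. We call $\psi$ *admissible* if it is odd, continuous, and nondecreasing, and $\mathrm E[\psi(Z)^2]<\infty$ for $Z\sim N(0,1)$. Examples are $\psi(r)=r$ (the ordinary delta rule), $\psi_\tau$, a clipped error, and $\tanh r$. The initial rate of recovery is

$$D=\lim_{\eta\to0}\frac{\delta}{2\eta}=\sum_j\psi(x_j\cdot v)\,x_j\cdot Mv. \tag{2.3}$$

Since $\delta\le2\eta D$, a trial with $D<0$ harms $A_1$ at every learning rate $\eta>0$.

## 3 Results

We state six theorems in this section and prove them in the appendixes. The first says that a tolerance does not remove FLL on average.

**Theorem 1.** *Under minimal relearning, $\mathrm E[\delta]\ge \mathrm E\|X_1(v-v')\|^2$.*

The expected recovery is therefore positive whenever relearning has any effect on $A_1$. A typical outcome can be quite different.

**Theorem 2.** *For every $n_1$, $\tau>0$, and $\varepsilon>0$, there are linearly independent unit inputs, with $n_1=n_2=n/2$, such that minimal relearning gives*

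$$P(\delta<0\mid v\notin K)>1-2^{-n_1}-\varepsilon. \tag{3.1}$$

For example, there is a network with 20 weights in which relearning 10 associations to criterion harms the other 10 on more than 99.9% of the occasions when relearning is needed. Its expected recovery is nevertheless positive.

Inequality 3.1 persists under small perturbations of the inputs. It therefore holds for some independent continuous input distributions, under which exact relearning gives FLL with probability above $1/2$. It also holds for any isotropic noise with $P(\|v\|>\tau)>0$ (see section A.3).

The next theorem limits all such examples, however large $n$ and $n_2$ may be.

**Theorem 3.** *Under minimal relearning, for all inputs and all tolerances,*

$$P(\delta\ge0)\ge(4e^{5/8})^{-n_1}>8^{-n_1}.$$

For unit inputs, $P(v\in K)\le P(|Z|\le\tau)$, which tends to zero with $\tau$. Theorems 2 and 3 thus give

$$8^{-n_1}\le\inf P(\delta\ge0)\le2^{-n_1}, \tag{3.2}$$

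where the infimum is over tolerances and over networks with $n_1$ tested associations.

The example behind theorem 2 uses nearly parallel inputs in $A_2$ and one particular way of reaching $K$. Both features can be removed if the tolerance and the network are large.

**Theorem 4.** *For every $n_1$ and $\varepsilon>0$, there are a tolerance and a network with linearly independent inputs that have the following properties. The inner products $x_i\cdot x_j$ in $A_2$ are each within $\varepsilon$ of those of an orthonormal set. On an event of probability greater than $1-2^{-n_1}-\varepsilon$, minimal relearning and every successful error-correcting schedule give $\delta<0$.*

We next identify the error signals that permit this behavior. Let $p_\psi(n_1)$ be the infimum of $P(D\ge0)$ over all networks with $n_1$ tested associations.

**Theorem 5.** *Let $\psi$ be admissible. If $\psi$ is not a polynomial, then for every $n_1$,*

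$$p_\psi(n_1)=2^{-n_1}. \tag{3.3}$$

*If $\psi$ is a polynomial of degree $d$, then $p_\psi(n_1)\ge\frac14\,9^{-(d+1)}$ for every $n_1$.*

In particular, every nonzero bounded admissible signal has the same worst case, even if it agrees with the ordinary delta rule over a very wide range of errors.

All of these examples use tested inputs that weight some directions much more heavily than others. For the initial rate of recovery, this is unavoidable. For $\kappa\ge1$, let $p^*(\kappa)$ be the infimum of $P(D\ge0)$ over all admissible signals and all networks in which the largest eigenvalue of $X_1X_1^T$ is at most $\kappa$ times the smallest.

**Theorem 6.** *For every $\kappa\ge1$,*

$$\frac1{5\kappa}\le p^*(\kappa)\le\kappa^{-1/17}.$$

## 4 Discussion

Under exact relearning, recovery is both positive on average and more likely than not. Theorems 1 to 3 show that only the first property survives a tolerance. Theorem 5 shows that the failure of the second, on the first trial, is shared by all admissible nonpolynomial signals.

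The closest earlier negative result is that of Stone and Jupp (2008), who found negative FLL when forgetting consists of synaptic decay. Our examples retain isotropic forgetting, the case that favors recovery. Evron, Moroshko, Ward, Srebro, and Soudry (2022) bounded the worst-case amount of forgetting when linear tasks are learned exactly in sequence. There the weights change by affine maps, and the question concerns the size of the error. For the ordinary delta rule, $D$ is a quadratic form with nonnegative trace, and a theorem of Paindaveine and Van Bever (2019) on the depth of shape matrices implies $P(D\ge0)\ge P(Z^2>1)\approx0.317$. Theorem 5 says that a bound independent of $n_1$ exists only for polynomial signals.

Our results are worst-case statements. Suppose instead that $X_1$ has independent standard gaussian entries and is independent of $A_2$ and $v$. If $v\notin K$, then $\|\Pi v\|<\|v\|$, so the matrix $vv^T-(\Pi v)(\Pi v)^T$ has positive trace, one positive eigenvalue, and at most one negative eigenvalue. Given $v$, it follows that $\delta=aY-bY'$, with $a>b\ge0$ and independent $\chi^2_{n_1}$ variables $Y,Y'$. FLL is then more likely than not whenever minimal relearning takes place. With a tolerance, therefore, likely recovery depends on the distribution of the tested inputs.

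Harm that is almost certain must also be small on average. If $P(\delta>0)=p$ under minimal relearning, then theorem 1 and the Cauchy–Schwarz inequality give

$$\mathrm E[\delta_-]\le \mathrm E[\delta_+]\le \mathrm E[E_{pre}1_{\{\delta>0\}}]\le\sqrt{3p}\;\mathrm E[E_{pre}].$$

We have not determined the base of the exponential in equation 3.2 or the best exponent in theorem 6. We have also not proved a lower bound in terms of $\kappa$ for minimal relearning.

**Relation to Restricted Estimation.** Minimal relearning is maximum likelihood estimation of a normal mean under a convex constraint, and $P(\delta>0)$ is a closeness probability in the sense of Pitman (1937). Correct one-sided constraints are known to increase the mean squared error of some linear functions (Lee, 1988; Shinozaki & Chang, 1999; Freyberger & Kappenberg, 2026), and tightening a convex constraint can increase total risk (Al-Ghattas, 2026). Those results are reversals of expected error. Here the true parameter is the center of symmetry of the constraint, and expected error does not increase in any direction. The constrained estimate is nevertheless almost always the worse one.

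The doubling strategy is classical (see Harrison & Kreps, 1979). The use of a nonpolynomial function to approximate the stakes follows Leshno, Lin, Pinkus, and Schocken (1993), and the change of variables in section A.5 follows Minty (1962). Theorem 1 and the polynomial case of theorem 5 are short applications of standard gaussian inequalities. The main contributions are the constructions and the bounds that limit them.

## Appendix A: Analysis of Minimal Relearning

We first calculate the expected recovery, then construct the example, and finally prove the lower bound.

### A.1 Notation and Standard Facts

Throughout the appendixes, $k=n_1$. Choose orthonormal coordinates in which $v=(u,z)$, with $u\in\mathbb R^k$, and

$$M=\begin{pmatrix}\Lambda&0\\0&0\end{pmatrix},\qquad\Lambda=\operatorname{diag}(m_1,\dots,m_k),\quad m_i>0.$$

Every such $\Lambda$ arises, up to a positive factor, from unit inputs. Indeed, some orthogonal $U$ makes the diagonal of $U\Lambda U^T$ constant (Horn, 1954), and we can take $X_1$ proportional to $(U\Lambda^{1/2},0)$. The factor does not affect the sign of $\delta$ or $D$, so we omit it in the constructions.

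Projection onto a closed convex set satisfies

$$(\Pi v-\Pi\tilde v)\cdot(v-\tilde v)\ge\|\Pi v-\Pi\tilde v\|^2 \tag{A.1}$$

(Bauschke & Combettes, 2011). Hence $\Pi$, $I-\Pi$, and $2\Pi-I$ are 1-Lipschitz. They are odd because $K=-K$.

For a Lipschitz function $q$ of a standard gaussian vector, the Poincaré inequality states that $\operatorname{var}(q)\le \mathrm E\|\nabla q\|^2$ (Boucheron, Lugosi, & Massart, 2013). Integration by parts gives $\mathrm E[(x\cdot v)q]=\mathrm E[x\cdot\nabla q]$.

### A.2 Expected Recovery

Let $H$ be the Jacobian of $I-\Pi$, which exists almost everywhere. Since $2\Pi-I$ is 1-Lipschitz, $\|I-2H^T\|\le1$. Expanding $\|(I-2H^T)x\|^2\le\|x\|^2$ gives $\|H^Tx\|^2\le x\cdot H^Tx$.

For an input $x$ of $A_1$, put $q=x\cdot(v-\Pi v)$. This is odd in $v$, so it has mean zero, and $\nabla q=H^Tx$. Therefore

$$\mathrm E[q^2]\le \mathrm E\|H^Tx\|^2\le \mathrm E[x\cdot\nabla q]=\mathrm E[(x\cdot v)q].$$

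The contribution of $x$ to $\delta$ is $2(x\cdot v)q-q^2$, whose mean is thus at least $\mathrm E[q^2]$. Summing over $A_1$ proves **theorem 1**. ∎

### A.3 The Case $n_1=n_2=n/2$

Fix $b>5$ and put $m_i=b^{2i}$. Let $\lambda_j=b^{-2j}$ for $j<k$, and let $\lambda_k=0$. Define distinct vectors $y_1,\dots,y_k\in\mathbb R^k$ by

$$(y_j)_i=\frac{b^{-i}}{1+\lambda_jb^{2i}}.$$

They satisfy

$$y_k-y_j=\lambda_j\Lambda y_j. \tag{A.2}$$

Let $J=J(u)$ be the index that maximizes $y_j\cdot u$. It is almost surely unique. If $J<k$, then equation A.2 gives $y_J\cdot\Lambda u<0$. If $J=k$, it gives $y_j\cdot\Lambda u>0$ for every $j<k$. Thus, almost surely,

$$y_J\cdot\Lambda u\ge0\quad\Longrightarrow\quad y_j\cdot\Lambda u\ge0\ \text{ for all }j.$$

After rescaling each inequality, the right side says that $Cu$ lies in the positive orthant, where

$$C_{ji}=\frac2{b^{i-j}+b^{j-i}}\quad(j<k),\qquad C_{ki}=b^{i-k}.$$

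The diagonal entries of $C$ are 1, and $0<C_{ji}\le2b^{-|i-j|}$. The row and column sums of $C-I$ are therefore at most $\theta=4/(b-1)$, and the singular values of $C$ lie in $[1-\theta,1+\theta]$. The density of $Cu$ at $s$ is consequently at most

$$(1-\theta)^{-k}(2\pi)^{-k/2}\exp\!\left(-\frac{\|s\|^2}{2(1+\theta)^2}\right).$$

Integration over the orthant gives

$$P(y_J\cdot\Lambda u\ge0)\le p_b:=\left(\frac{b+3}{2(b-5)}\right)^k. \tag{A.3}$$

Now let $z\in\mathbb R^k$, so that $n=2k$. For small $\sigma>0$, take $x_j$ to be the unit vector in the direction

$$(\sigma y_j,\ e_1+\sigma^2e_j),\qquad j=1,\dots,k. \tag{A.4}$$

The second blocks are linearly independent, and the inputs of $A_1$ span the first block. Hence all $2k$ inputs are linearly independent. Also, $x_j=(\sigma y_j,e_1)+O(\sigma^2)$.

Fix $v$ with $z_1>\tau$ and with $J$ unique. For small $\sigma$, the number $\beta=x_J\cdot v-\tau$ is positive. The point $p=v-\beta x_J$ is then the projection of $v$ onto the half-space $\{p:x_J\cdot p\le\tau\}$, which contains $K$. For $j\ne J$ and small $\sigma$,

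$$x_j\cdot p-\tau=(x_j-x_J)\cdot p=\sigma(y_j-y_J)\cdot u+O(\sigma^2)\in(-2\tau,0).$$

Thus $p\in K$, so $\Pi v=p$ and

$$\delta=2\beta\,x_J\cdot Mv-\beta^2x_J\cdot Mx_J.$$

Since $x_J\cdot Mv$ is a positive multiple of $y_J\cdot\Lambda u$, we have $\delta<0$ whenever $y_J\cdot\Lambda u<0$.

The case $z_1<-\tau$ follows from $\delta(-v)=\delta(v)$. Fatou's lemma and equation A.3 give

$$\liminf_{\sigma\to0}P(\delta<0)\ge(1-p_b)P(|z_1|>\tau).$$

Moreover, $\delta<0$ implies $v\notin K$, and $P(v\notin K)\to P(|z_1|>\tau)$. Since $p_b\to2^{-k}$ as $b\to\infty$, choosing $b$ large and then $\sigma$ small proves **theorem 2**. ∎

The event in equation A.3 depends only on the direction of $u$. For any isotropic noise, this direction is uniform conditionally on $z\ne0$. The proof therefore applies whenever $P(\|v\|>\tau)>0$.

Finally, because $\tau>0$, the point $\Pi v$ depends continuously on the inputs. By Fatou's lemma, $P(\delta<0)$ is lower semicontinuous in the inputs, while $P(v\notin K)$ is continuous. Inequality 3.1 thus holds on an open set of inputs.

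### A.4 Changes of Sign

Call a continuous map $V:\mathbb R^k\to\mathbb R^k$ *monotone* if $(V(s)-V(\tilde s))\cdot(s-\tilde s)\ge0$ for all $s,\tilde s$. For such a map, put

$$G=\Big\{s:\ \sum_i m_is_iV_i(s)\ge0\Big\}.$$

If $\tilde s$ is obtained from $s$ by changing the sign of coordinate $i$, then monotonicity gives

$$s_iV_i(s)+\tilde s_iV_i(\tilde s)\ge0.$$

The sum of $\sum_i m_is_iV_i(s)$ over all $2^k$ changes of sign is therefore nonnegative, and at least one of these points belongs to $G$. So $2^k$ reflected copies of $G$ cover $\mathbb R^k$. For every measurable $g\ge0$, it follows that

$$\int_G g(\|s\|)\,ds\ge2^{-k}\int_{\mathbb R^k}g(\|s\|)\,ds. \tag{A.5}$$

### A.5 A Lower Bound for $P(\delta\ge0)$

Fix $z$, and let $f(u)$ consist of the first $k$ coordinates of $\Pi(u,z)$. Write $\Delta$ for the difference between values at two points. Equation A.1 gives $\Delta f\cdot\Delta u\ge\|\Delta f\|^2$, so both $f$ and $R(u)=u-f(u)$ are 1-Lipschitz. The map $S(u)=u+f(u)$ satisfies

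$$\|\Delta u\|\le\|\Delta S\|\le2\|\Delta u\|. \tag{A.6}$$

It is onto, because $S(u)=s$ is the fixed-point equation of the contraction $u\mapsto(R(u)+s)/2$. Moreover,

$$\Delta R\cdot\Delta S=\|\Delta u\|^2-\|\Delta f\|^2\ge0.$$

Hence $V=R\circ S^{-1}$ is monotone. With $s=S(u)$,

$$\delta=\sum_i m_i\big(u_i^2-f_i(u)^2\big)=\sum_i m_is_iV_i(s).$$

Thus $\delta\ge0$ exactly when $S(u)\in G$.

Put $c=c(z)=\|f(0)\|$. Equation A.6 shows that $\|u\|\le\|S(u)\|+c$, and that $S$ multiplies volumes by at most $2^k$. Using these facts, then equation A.5, and then Jensen's inequality, we obtain

$$
\begin{aligned}
P(\delta\ge0\mid z)&\ge2^{-k}\int_G(2\pi)^{-k/2}e^{-(\|s\|+c)^2/2}\,ds\\
&\ge4^{-k}\int_{\mathbb R^k}(2\pi)^{-k/2}e^{-\|s\|^2/2}\,e^{-c\|s\|-c^2/2}\,ds\\
&\ge4^{-k}\exp\big(-c\sqrt k-c^2/2\big).
\end{aligned}\tag{A.7}
$$

The vector $2f(0)$ is the first block of $(2\Pi-I)(0,z)$. Each of its coordinates is an odd 1-Lipschitz function of $z$. The Poincaré inequality gives $\mathrm E[c^2]\le k/4$, and so $\mathrm E[c]\le\sqrt k/2$. Averaging equation A.7 over $z$ and applying Jensen's inequality again gives

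$$P(\delta\ge0)\ge4^{-k}e^{-k/2-k/8}.$$

This proves **theorem 3**. ∎

## Appendix B: Behavior of Nonlinear Delta Rules

Here we divide the coordinates as $v=(\xi,z)$, with $\xi=(u,\zeta)$. The error on $A_1$ still depends only on $u$, and we write $M\xi=(\Lambda u,0)$. The associations in $A_2$ will share the coordinates $\xi$, and each will have one coordinate $z_j$ of its own.

We repeatedly use the fact that

$$Y_t\to Y\text{ in probability}\quad\Longrightarrow\quad\liminf P(Y_t<0)\ge P(Y<0). \tag{B.1}$$

In sections B.1 and B.2, $\chi$ is an odd real function, given by an everywhere convergent power series, that is not a polynomial.

### B.1 Approximation of the Stakes

Let $h$ be a bounded odd measurable function of a standard gaussian vector $g$. We claim that $h(g)$ is a limit in probability of finite sums

$$\sum_\alpha c_\alpha\,\chi\big(a_\alpha\cdot(g,g')\big),\qquad c_\alpha>0, \tag{B.2}$$

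where $g'$ consists of finitely many further independent standard gaussian variables.

Odd polynomials are dense among odd functions in gaussian $L^2$. It is therefore enough to approximate a polynomial $\sum_lP_l(g)$, where $P_l$ is homogeneous of odd degree $l$. Choose $d$ at least as large as these degrees, with $\chi^{(d)}(0)\ne0$. This $d$ is odd. If $g'$ has $r$ coordinates, then

$$\sum_lP_l(g)\big(\|g'\|^2/r\big)^{(d-l)/2}$$

is a homogeneous polynomial of degree $d$. It tends to $\sum_lP_l(g)$ in probability as $r\to\infty$.

By polarization, a homogeneous polynomial of degree $d$ is a linear combination of $d$th powers of linear forms. For each linear form $L$, we have the pointwise limit

$$\chi^{(d)}(0)L^d=\lim_{s\to0}s^{-d}\sum_{i=0}^d(-1)^{d-i}\binom di\chi(isL).$$

Since $\chi$ is odd, negative coefficients can be made positive by reversing the corresponding vectors. This proves the claim.

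### B.2 A Doubling Strategy

Given $k$ and $\varepsilon>0$, we construct a matrix $\Lambda$, finitely many vectors $a_\alpha$, and numbers $W_\alpha>0$ such that

$$D_\chi(\xi):=\sum_\alpha W_\alpha\,\chi(a_\alpha\cdot\xi)\,a_\alpha\cdot M\xi
\quad\text{satisfies}\quad P(D_\chi<0)>1-2^{-k}-\varepsilon. \tag{B.3}$$

For $B>1$, define the stakes

$$h_i=B^i\operatorname{sgn}(\zeta_1)\,1_{\{\zeta_1u_1>0,\dots,\zeta_1u_{i-1}>0\}},\qquad i=1,\dots,k.$$

With probability $1-2^{-k}$, there is a first index $l$ with $\zeta_1u_l<0$. In that case,

$$\sum_iu_ih_i=\sum_{i<l}B^i|u_i|-B^l|u_l|,$$

which is negative for all large $B$. We can thus fix $B$ so that $P(\sum_iu_ih_i<0)>1-2^{-k}-\varepsilon$.

Each $h_i$ is a bounded odd function of $(\zeta_1,u_1,\dots,u_{i-1})$. Use the other coordinates of $\zeta$ as the additional variables in expression B.2. By implication B.1, the strict inequality persists when the $h_i$ are replaced by close enough approximations

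$$\tilde h_i=\sum_\alpha c_{i\alpha}\,\chi(a_{i\alpha}\cdot\xi),\qquad c_{i\alpha}>0.$$

Here $a_{i\alpha}$ has no component along $u_i,\dots,u_k$. Fix these approximations.

For $0<s<1$, put $m_i=s^{-2i}$. Use the vectors $a_{i\alpha}+se_i$, with weights $c_{i\alpha}/(sm_i)$. Then

$$D_\chi=\sum_{i,\alpha}c_{i\alpha}\,\chi(a_{i\alpha}\cdot\xi+su_i)\left(u_i+\frac{a_{i\alpha}\cdot M\xi}{sm_i}\right).$$

The last numerator involves only $m_1,\dots,m_{i-1}$, so the fraction is $O(s)$. Hence $D_\chi\to\sum_iu_i\tilde h_i$ pointwise as $s\to0$. Taking $s$ small establishes statement B.3.

### B.3 Error-Correcting Schedules

Apply statement B.3 with $\chi=\sinh$. For large $\tau$, let $A_2$ contain

$$N_\alpha=\big\lceil W_\alpha/\mathrm E(Z-\tau)_+\big\rceil$$

associations of type $\alpha$. If association $j$ has type $\alpha$, written $j\in\alpha$, its input is $x_j=(a_\alpha/\tau,e_j)$. These inputs and those of $A_1$ are linearly independent, and $x_i\cdot x_j=1_{\{i=j\}}+O(\tau^{-2})$.

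*The total correction required.* For $\theta\in\mathbb R$, put

$$B_\alpha^\pm(\theta)=\sum_{j\in\alpha}\big(\pm(z_j+\theta/\tau)-\tau\big)_+.$$

Let $\phi$ be the standard normal density. As $x\to\infty$,

$$\mathrm E(Z-x)_+\sim\phi(x)/x^2,\qquad \mathrm E(Z-x)_+^2\sim2\phi(x)/x^3.$$

Also, $\phi(\tau\mp\theta/\tau)/\phi(\tau)\to e^{\pm\theta}$ as $\tau\to\infty$. Thus $B_\alpha^\pm(\theta)$ has mean tending to $W_\alpha e^{\pm\theta}$ and variance $O(1/\tau)$. In particular,

$$\sum_{j\in\alpha}\psi_\tau(z_j+\theta/\tau)\longrightarrow2W_\alpha\sinh\theta\quad\text{in probability.} \tag{B.4}$$

Condition on $\xi$, put $\theta_\alpha=a_\alpha\cdot\xi$, and fix $\omega>0$. For $j\in\alpha$, let $r_j^\pm=z_j+(\theta_\alpha\pm\omega)/\tau$. We show that, on an event whose probability tends to 1, every procedure in theorem 4 ends at a point $v'=(\xi',z')$ with

$$v'=v-\sum_j\beta_jx_j,\qquad\psi_\tau(r_j^-)\le\beta_j\le\psi_\tau(r_j^+). \tag{B.5}$$

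*Successful schedules.* Write $v^{(t)}=v-\sum_j\beta_j^{(t)}x_j$, with first block $\xi^{(t)}$. Equation 2.2 becomes

$$\beta_j^{(t+1)}=\beta_j^{(t)}+\eta_{jt}\,\psi_\tau\big(r_j^{(t)}-\beta_j^{(t)}\big),\qquad r_j^{(t)}=z_j+a_\alpha\cdot\xi^{(t)}/\tau.$$

For $0\le\eta\le1$, the function $\beta+\eta\psi_\tau(r-\beta)$ is nondecreasing in both $\beta$ and $r$. Consequently, if $r_j^{(t)}\in[r_j^-,r_j^+]$, the update preserves the bounds

$$-(-r_j^--\tau)_+\le\beta_j^{(t)}\le(r_j^+-\tau)_+. \tag{B.6}$$

Conversely, put $A=\max_\alpha\|a_\alpha\|$. If bounds B.6 hold for all $j$, then

$$\max_\alpha|a_\alpha\cdot\xi^{(t)}-\theta_\alpha|\le\frac{A^2}{\tau}\sum_\alpha\big[B_\alpha^+(\theta_\alpha+\omega)+B_\alpha^-(\theta_\alpha-\omega)\big].$$

The right side does not depend on the schedule and tends to zero in probability. On the event that it is at most $\omega$, induction from $\beta_j^{(0)}=0$ gives both $r_j^{(t)}\in[r_j^-,r_j^+]$ and bounds B.6 for all $j$ and $t$.

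If the schedule is successful, then the coefficients converge, and $v'\in K$ gives $r_j^--\tau\le\beta_j\le r_j^++\tau$. Together with bounds B.6, this is statement B.5.

*Minimal relearning.* The set $K$ is unchanged by translations orthogonal to all the $x_j$, so $v-\Pi v$ has the form $\sum_j\beta_jx_j$. Minimizing over $z'$ with $\xi'$ fixed gives

$$\beta_j=z_j-z_j'=\psi_\tau(z_j+a_\alpha\cdot\xi'/\tau).$$

The criterion could also be met by changing $z$ alone. Therefore

$$\|\xi'-\xi\|^2\le\|\Pi v-v\|^2\le\sum_\alpha\sum_{j\in\alpha}\psi_\tau(z_j+\theta_\alpha/\tau)^2.$$

The last sum has mean $O(1/\tau)$. Hence $A\|\xi'-\xi\|\le\omega$ with probability tending to 1, which again gives statement B.5.

*The sign of $\delta$.* Since $\omega$ is arbitrary, statements B.4 and B.5 imply that

$$\tau(\xi-\xi')=\sum_\alpha a_\alpha\sum_{j\in\alpha}\beta_j\longrightarrow2\sum_\alpha W_\alpha\sinh(\theta_\alpha)\,a_\alpha$$

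in probability, uniformly over all these procedures. In the same sense,

$$\tau\delta=\tau(\xi-\xi')\cdot M(\xi+\xi')\longrightarrow4D_{\sinh}(\xi).$$

For each $\xi$ with $D_{\sinh}(\xi)<0$, the conditional probability that all the procedures give $\delta<0$ thus tends to 1. Integrating over $\xi$ and using statement B.3 proves **theorem 4**. ∎

### B.4 Polynomial and Nonpolynomial Signals

Let $\psi$ be admissible. In any network, fix all coordinates of $v$ except $u$, and let $V(u)$ consist of the first $k$ coordinates of $\sum_j\psi(x_j\cdot v)x_j$. This map is monotone because $\psi$ is nondecreasing, and $D=\sum_im_iu_iV_i(u)$. Equation A.5 gives $p_\psi(k)\ge2^{-k}$.

Suppose that $\psi$ is not a polynomial. In terms of the Hermite polynomials $He_d$, put

$$\chi(r)=\mathrm E[\psi(r+Z)]=\mathrm E\big[\psi(Z)e^{rZ-r^2/2}\big]=\sum_{d\ge0}\frac{r^d}{d!}\,\mathrm E[\psi(Z)He_d(Z)].$$

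By the Cauchy–Schwarz inequality, these expectations converge absolutely, and the last one is $O(\sqrt{d!})$. The series therefore converges everywhere. The function $\chi$ is odd. It is not a polynomial, because the Hermite polynomials are complete in gaussian $L^2$ and $\psi$ is continuous.

Apply statement B.3 to this $\chi$. Let $A_2$ contain $\lceil NW_\alpha\rceil$ associations of type $\alpha$, with inputs $(a_\alpha,e_j)$. All inputs are again linearly independent. Conditionally on $\xi$, the law of large numbers gives

$$\frac DN=\sum_\alpha(a_\alpha\cdot M\xi)\,\frac1N\sum_{j\in\alpha}\psi(a_\alpha\cdot\xi+z_j)\longrightarrow D_\chi(\xi).$$

By implication B.1, $P(D\ge0)<2^{-k}+\varepsilon$ for large $N$. This establishes equation 3.3.

Now suppose that $\psi$ is a polynomial of degree $d$. We use a standard moment argument (see O'Donnell, 2014). Integration by parts gives

$$\mathrm E[D]=\sum_j\mathrm E[\psi'(x_j\cdot v)]\,x_j\cdot Mx_j\ge0.$$

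Put $Y=D-\mathrm E[D]$. If $Y=0$, there is nothing to prove. A polynomial of degree at most $q$ in gaussian variables satisfies $\|Y\|_4\le3^{q/2}\|Y\|_2$ (Janson, 1997), and here $q=d+1$. Hölder's inequality $\|Y\|_2^2\le\|Y\|_1^{2/3}\|Y\|_4^{4/3}$ then gives $\|Y\|_1\ge3^{-q}\|Y\|_2$. Therefore

$$P(D\ge0)\ge P(Y>0)\ge\frac{(\mathrm E[Y_+])^2}{\mathrm E[Y^2]}=\frac{\|Y\|_1^2}{4\|Y\|_2^2}\ge\frac14\,9^{-(d+1)}.$$

This completes the proof of **theorem 5**. ∎

## Appendix C: The Conditioning of the Tested Inputs

### C.1 The Upper Bound

Choose $k$ with $29^{2(k-1)}\le\kappa<29^{2k}$, and use the inputs of section A.3 with $b=29$. The eigenvalue ratio is at most $\kappa$, and $p_b=(2/3)^k$.

Take $\psi(r)=r^d$ with $d$ odd. Let $J'$ be the almost surely unique index that maximizes $|x_j\cdot v|$. As $d\to\infty$,

$$D/|x_{J'}\cdot v|^d\longrightarrow\operatorname{sgn}(x_{J'}\cdot v)\,x_{J'}\cdot Mv.$$

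For almost every $v$ with $z_1>0$, and all sufficiently small $\sigma$, we have $J'=J(u)$, and this limit has the sign of $y_J\cdot\Lambda u$. Also, $D(-v)=D(v)$. Choosing $\sigma$ small and then $d$ large, equation A.3 gives $p^*(\kappa)\le(2/3)^k$. Since $(3/2)^{17}>29^2$, this is at most $\kappa^{-1/17}$.

### C.2 The Lower Bound

Let $\gamma$ be standard gaussian measure on $\mathbb R^k$, and let $\Phi$ be the standard normal distribution function. We use two published results.

1. If $C$ is convex and $\gamma(C)\ge\Phi(a)$ with $a>0$, then $\gamma(tC)\ge\Phi(ta)$ for all $t\ge1$ (Landau & Shepp, 1970).
2. For nonempty convex sets $C_0,C_1$, the function $t\mapsto\Phi^{-1}(\gamma((1-t)C_0+tC_1))$ is concave on $[0,1]$ (Ehrhard, 1983).

The second has the following consequence. If $C'$ is compact and convex with $\gamma(C')>1/2$, and $Q$ is an invertible matrix with $\|Q\|\le1$, then

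$$P(Qu\in C')\ge\gamma(C'). \tag{C.1}$$

To see this, put $h(x)=\Phi^{-1}(P(Qu+x\in C'))$. This is finite and concave, so $h(x)\le h(0)+g\cdot x$ for some vector $g$. Let $Y\sim N(0,I-QQ^T)$ be independent of $u$. Then

$$\gamma(C')=\mathrm E[\Phi(h(Y))]\le\Phi\!\left(\frac{h(0)}{\sqrt{1+\operatorname{var}(g\cdot Y)}}\right).$$

Since $\gamma(C')>1/2$, we have $h(0)>0$, and inequality C.1 follows.

Now take a network with eigenvalue ratio at most $\kappa$, and use the coordinates of section A.1. Let $\kappa'>\kappa$ and $\rho=(\kappa'-1)/(\kappa'+1)$. For a suitable $\lambda$ near $2/(\min m_i+\max m_i)$, the matrix $T=I-\lambda\Lambda$ is invertible and has norm at most $\rho$.

Fix $z$ and $\epsilon>0$. With $\ell(r)=\int_0^r\psi$, define

$$F(u)=\sum_j\ell\big(x_j\cdot(u,z)\big)+\epsilon\|u\|^2.$$

This function is strictly convex, its level sets have measure zero, and its sublevel sets are compact. It therefore has a sublevel set $C$ with $\gamma(C)=\Phi(\rho)$. Result 1 gives $\gamma(C/\rho)\ge\Phi(1)$. Inequality C.1, with $Q=T/\rho$, then gives $P(Tu\in C)\ge\Phi(1)$.

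With probability at least $\Phi(1)-\Phi(\rho)$, we thus have $Tu\in C$ and $u\notin C$. On this event, convexity gives

$$0<F(u)-F(Tu)\le\lambda\nabla F(u)\cdot\Lambda u=\lambda\,(D+2\epsilon\,u\cdot\Lambda u).$$

Letting $\epsilon$ decrease to zero yields

$$P(D\ge0\mid z)\ge\Phi(1)-\Phi(\rho)\ge\frac{2\phi(1)}{\kappa'+1}>\frac1{5\kappa'}.$$

Averaging over $z$ and letting $\kappa'$ decrease to $\kappa$ completes the proof of **theorem 6**. ∎
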